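# Hypomonotonicity of smooth operators in UMD spaces through non-potential regularization

Claude

*Autonomous unpublished manuscript*

**Abstract**

We prove that on a ball of a UMD Banach space $Y$ of cotype $q$, every map into $Y^*$ of class $C^s$, with $s>q-1$, is the difference of two Hölder continuous monotone operators. These can be taken Lipschitz continuous when $Y$ has type 2. We apply this to a point-to-set operator $T$ in a UMD space whose inverse is, near a zero, a sufficiently smooth perturbation of a maximal monotone operator. Such a $T$ is locally hypomonotone with respect to a monotone operator $R$, which depends on $T$. Near the zero, the proximal-extragradient method built on $R$ has well-posed subproblems, and its weak accumulation points are zeroes of $T$. It converges strongly when the inverse is itself smooth. The results cover all spaces $L^p$, $1<p<\infty$. In $\ell_p$ with $p<2$ the smoothness threshold cannot be lowered, and for $p\le 4/3$ the operator $R$ cannot in general be the derivative of a convex function.

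**Key words:** hypomonotone operator, difference of monotone operators, UMD space, reversible Markov chain, proximal point algorithm.

## 1 Introduction

Let $B$ be a reflexive real Banach space and $T:B\to\mathcal P(B^*)$ a point-to-set operator. We are concerned with the problem

$$\text{find } x\in B \text{ such that } 0\in T(x).$$

For maximal monotone $T$, the proximal point algorithm was analyzed in [21] in Hilbert spaces, and in [5, 9] in Banach spaces, where the derivative of a convex function $f$ takes the place of the identity.

Pennanen [18] showed that in a Hilbert space local convergence only needs maximal monotonicity of $T^{-1}+\rho I$ near the solutions, for some $\rho>0$. Inexact versions appear in [10]. This assumption is useful because it is so often satisfied: it holds whenever $T$ has a Lipschitz continuous local inverse, and so at every nondegenerate zero of a smooth map.

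Gárciga Otero and Iusem [7] carried the theory over to Banach spaces. With $f_*$ denoting the conjugate of $f$, they call $T$ *$(f,\rho)$-hypomonotone* when

$$\langle x-y,u-v\rangle\ge-\rho\langle f_*'(u)-f_*'(v),u-v\rangle \tag{1}$$

for $u\in T(x)$ and $v\in T(y)$. They then apply proximal methods to the monotone operator $(T^{-1}+\rho f_*')^{-1}$. The notion was taken up again in [13]. The local theory of [7] is motivated by the expectation that, as in Hilbert spaces, (1) holds near the zeroes of most regular operators.

This is easy to confirm in $L^p$ for $p\ge2$, where $f_*'$ can be chosen strongly monotone. For $p<2$ the situation is different. Take $f=\|\cdot\|_p^p/p$, and suppose that $T$ has a differentiable local inverse $A$ at a zero. For $v=0$ the right hand side of (1) is $o(\|u\|^2)$, so (1) forces $A'(0)$ to be monotone. Thus the basic question is whether regularity of $T^{-1}$ implies hypomonotonicity for *some* regularization.

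The closest results we know concern differences of convex functions. If a space has a norm with modulus of convexity of power type 2, every function with Lipschitz derivative is such a difference [6]. This fails in $\ell_q$ for $q>2$ [24]. Kalton, Konyagin and Veselý [11] proved that every continuous quadratic form on a UMD space is such a difference, which corresponds to a linear $T^{-1}$. A different local theory [1] dispenses with monotonicity. It assumes metric regularity of $T$ and Lipschitz continuous regularizing terms, and the duality maps of $L^p$, $p<2$, are not Lipschitz continuous.

We answer the question affirmatively in all UMD spaces, once $\rho f_*'$ in (1) is replaced by a monotone operator which need not be a derivative. These spaces include the reflexive Lebesgue, Sobolev and Schatten spaces. Our main result, Theorem 1, is the following. If $Y$ is a UMD space of cotype $q_0$ and $A$ is a map of class $C^s$, $s>q_0-1$, from a ball of $Y$ into $Y^*$, then there is a Hölder continuous $R$ on that ball with

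$$\langle R(u)-R(v),u-v\rangle\ \ge\ |\langle A(u)-A(v),u-v\rangle|+\|u-v\|^{s+1}. \tag{2}$$

Non-potential kernels have been used before in proximal methods for monotone problems [4]. What we establish here is that one exists which compensates a given smooth operator. It is obtained by separation and compactness, and we have no formula for it.

By duality, (2) amounts to an inequality for reversible Markov chains. A similar duality underlies Ball's work on Lipschitz extensions [2]. We prove the inequality in Section 3 and derive (2) in Section 4. There we also show that $T$ is locally hypomonotone in the new sense whenever $T^{-1}$ is locally a maximal monotone operator plus a sufficiently smooth map. Section 5 proves local convergence of the resulting proximal-extragradient method.

Section 6 shows why the theorem takes this form. In $\ell_q$, $q>2$, it fails for $s<q-1$, and $R$ must depend on $A$. Moreover, there is a polynomial diffeomorphism from $\ell_{4/3}\times\ell_4$ onto its dual for which (1) fails near every point, whatever $f$ and $\rho$ are. So the expectation in [7] is false for regularizing functions, and true for regularizing operators.

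## 2 Preliminaries

All norms are written $\|\cdot\|$, duality pairings are written $\langle\cdot,\cdot\rangle$, and $G(T)$ is the graph of $T$.

Let $s=k+\theta$, with $k\ge0$ an integer and $0<\theta\le1$. A map defined on a ball is *of class $C^s$* if its Fréchet derivatives of order $0,\dots,k$ are bounded and the $k$-th one is $\theta$-Hölder continuous. Its $C^s$ norm is the sum of these bounds and the Hölder constant. A $C^\infty$ map is of class $C^s$ on sufficiently small balls.

For a convex Gâteaux differentiable $f:B\to\mathbb R$, put $D_f(y,x)=f(y)-f(x)-\langle y-x,f'(x)\rangle$. In Section 5 we use these assumptions from [7, 9].

**H1:** $D_f(x,\cdot)$ has bounded sublevel sets, for each $x$.

**H2:** $\inf\{D_f(y,x): x\in C,\ \|y-x\|=t\}>0$ for each bounded set $C$ and each $t>0$.

**H3:** $f'$ is uniformly continuous on each bounded set.

**H4:** $f'(B)=B^*$.

They hold for $\|\cdot\|^r/r$, $r>1$, if the norm is uniformly convex and uniformly smooth [9]. Every UMD space has an equivalent norm of this kind.

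By convexity, H2 gives $\delta>0$ such that $D_f(y,x)\ge\delta\|y-x\|$ for $x\in C$ and $\|y-x\|\ge t$. Hence

$$\{x^k\}\text{ bounded},\quad D_f(y^k,x^k)\to0\quad\Longrightarrow\quad y^k-x^k\to0. \tag{3}$$

Since $D_f(y,x)\le\|f'(y)-f'(x)\|\,\|y-x\|$, it also follows that $f_*'=(f')^{-1}$ is continuous. By H1, H3 and (3), the sets $\{x:D_f(\bar x,x)\le\varepsilon\}$ form a base of neighborhoods of $\bar x$.

A Banach space $Y$ is *UMD* if martingale differences are unconditional in $L^q(Y)$ for $1<q<\infty$. We refer to [8] for this notion and for type and cotype. A UMD space is reflexive, its dual is UMD, and it has some type $\tau\in(1,2]$ and some cotype $q_0\in[2,\infty)$. The space $L^r$, $1<r<\infty$, is UMD, with type $\min\{r,2\}$ and cotype $\max\{r,2\}$.

For a path $W$ and an interval $I$, let

$$\mathcal V_q(W;I)=\sup\Big\{\sum_i\|W_{t_i}-W_{t_{i-1}}\|^q:\ t_0<\dots<t_n\text{ in }I\Big\}.$$

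Let $Y$ be UMD with type $\tau$ and cotype $q_0$, and let $q>q_0$. Let $M_n=d_1+\dots+d_n$ be a $Y$-valued martingale. We need three known inequalities, in which $C$ depends only on $Y$ and the exponents.

**M1:** $\mathbb E\|M_n\|^q\le C\,\mathbb E\big(\sum_i\|d_i\|^\tau\big)^{q/\tau}$. This follows from UMD and type $\tau$.

**M2:** $\mathbb E\,\mathcal V_q(M;[0,n])\le C\,\mathbb E\|M_n\|^q$. This is the theorem of Pisier and Xu [19], which applies because $Y$ has martingale cotype $q_0$.

**M3:** Let $(d_i')$ be adapted to the same filtration and *tangent* to $(d_i)$, meaning that $d_i'$ and $d_i$ have the same conditional law given the past. Then $\mathbb E\|\sum_i d_i'\|^q\le C\,\mathbb E\|M_n\|^q$. This is due to Hitczenko and McConnell; see [16] and [8, Section 4.4].

By monotone convergence, M2 also holds for right continuous martingales in continuous time.

## 3 An inequality for reversible chains

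In this section $Y$ is a UMD space with type $\tau\in(1,2]$ and cotype $q_0$, and $D$ is its closed unit ball. Fix $s>q_0-1$. Write $s-1=m+\theta$, with $m\ge0$ an integer and $0<\theta\le1$, and choose $q$ with

$$\max\{q_0,m+2\}<q<s+1. \tag{4}$$

The constants $C$ depend only on $Y$ and these exponents.

**Definition 1.** *A network consists of a finite set $F\subset D$, numbers $c_{uv}=c_{vu}\ge0$, and vectors $h_{uv}=-h_{vu}\in Y$ with $\|h_{uv}\|\le4$, given for $u\ne v$ in $F$, such that*

$$b(u):=\sum_v c_{uv}(v-u)=\sum_v c_{uv}h_{uv}\qquad\text{for all }u\in F. \tag{5}$$

*Its cost is $\mathcal E=\sum_{u,v}c_{uv}\|h_{uv}\|^\tau$.*

A *clock* is a function $\nu:F\to(0,\infty)$, and we put $|\nu|=\sum_u\nu(u)$. It determines a continuous time Markov chain $Z$ on $F$ which jumps from $u$ to $v$ at rate $c_{uv}/\nu(u)$. We write $\mathbb E_u$ when $Z_0=u$, and $\mathbb E$ when $Z_0$ has law $\nu/|\nu|$. In the second case $Z$ is stationary and reversible. Put

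$$K_t=\int_0^t\frac{b(Z_r)}{\nu(Z_r)}\,dr,\qquad M_t=Z_t-Z_0-K_t,$$

so that $M$ is a martingale. The jump rates are bounded, so the processes below have finite moments of all orders on bounded time intervals.

### 3.1 Choice of the clock

We first find a clock whose total mass is controlled by the cost, and for which the chain moves slowly from every starting point. The proof uses the forward-backward martingale decomposition of Lyons and Zheng [15], which was brought into Banach space geometry in [17].

**Lemma 1.** *For each $\eta>0$ there is a clock $\nu$ with $|\nu|\le C(\mathcal E+\eta)$ such that*

$$\mathbb E_u\big(\|M_t\|+\|K_t\|\big)^q\le Ct\qquad\text{for all }u\in F,\ t\in[0,1]. \tag{6}$$

*Proof.* Start with the clock $\nu_0(u)=\eta/\#F+\sum_vc_{uv}\|h_{uv}\|^\tau$, for which $|\nu_0|=\mathcal E+\eta$. Let $J_t$ and $\Lambda_t$ be the sums of $h_{uv}$ and of $\|h_{uv}\|^\tau$, respectively, over the jumps $u\to v$ up to time $t$. By (5), $N=J-K$ is a martingale.

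The jumps of $\Lambda$ are at most $16$, and its mean rate of growth is at most $1$ in every state. Hence $\frac{d}{dt}\mathbb E\exp(\Lambda_t)\le C\,\mathbb E\exp(\Lambda_t)$, and $\mathbb E\exp(\Lambda_1)\le C$. Apply M1 to $N$ along partitions of $[0,1]$ with mesh tending to zero. The Lipschitz part $K$ does not contribute in the limit, because $\tau>1$. We get

$$\mathbb E\|N_1\|^q\le C\,\mathbb E\Lambda_1^{q/\tau}\le C.$$

Let $\hat N$ be constructed like $N$ from the path reversed on $[0,1]$. It has the same law as $N$. Since $h$ is antisymmetric, outside the jump times

$$\hat N_{1-t}=-(J_1-J_t)-(K_1-K_t).$$

So $2K_t$ differs from $\hat N_{1-t}-N_t$ by a vector independent of $t$, and M2 gives $\mathbb E\,\mathcal V_q(K;[0,1])\le C$. Since $\|M_1\|\le2+\|K_1\|$, M2 also gives $\mathbb E\,\mathcal V_q(M;[0,1])\le C$.

Let $W=(M,K)$, with the sum norm. Let $\zeta$ be an independent exponential time of mean $1$, and define

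$$\varphi(u)=\mathbb E_u\mathcal V_q(W;[0,\zeta]).$$

By stationarity and the triangle inequality, $\mathbb E\,\mathcal V_q(W;[0,n])\le Cn^q$ for every integer $n\geq 1$. Therefore

$$\sum_u\nu_0(u)\varphi(u)\le C|\nu_0|. \tag{7}$$

Superadditivity of $\mathcal V_q$ and the Markov property give

$$\varphi(u)\ge\mathbb E_u\mathcal V_q(W;[0,t\wedge\zeta])+\mathbb E_u\big[1_{\{t<\zeta\}}\varphi(Z_t)\big]. \tag{8}$$

Discard the first term on the right and differentiate at $t=0$. This shows that

$$\lambda(u):=\nu_0(u)\varphi(u)-\sum_vc_{uv}\big(\varphi(v)-\varphi(u)\big)\ge0.$$

We take $\nu=\nu_0+\lambda$. By symmetry of $c$ we have $\sum_u\lambda(u)=\sum_u\nu_0(u)\varphi(u)$, so (7) gives $|\nu|\le C|\nu_0|$.

The chain with clock $\nu$ is obtained by stretching the time spent at each $u$ by the factor $\nu(u)/\nu_0(u)$. Then $\zeta$ becomes the first ring of an alarm of rate $\nu_0(Z)/\nu(Z)\le1$. The path of $W$ is only reparametrized, so $\varphi$ is unchanged and (8) holds for the new chain. By Dynkin's formula,

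$$\mathbb E_u\mathcal V_q(W;[0,t\wedge\zeta])\le\varphi(u)-\mathbb E_u\big[1_{\{t<\zeta\}}\varphi(Z_t)\big]=\mathbb E_u\int_0^{t\wedge\zeta}\frac{\lambda(Z_r)}{\nu(Z_r)}\,dr\le t.$$

Finally, let $g(t)=\max_u\big(\mathbb E_u\sup_{r\le t}\|W_r\|^q\big)^{1/q}$, which is finite. For $t\le1$, the probability that $\zeta\le t$ is at most $1-1/\mathrm e$. The strong Markov property at $\zeta$ gives

$$g(t)\le t^{1/q}+(1-1/\mathrm e)^{1/q}g(t),$$

and (6) follows. $\square$

From now on we use this clock. We introduce auxiliary jump processes $G^1,\dots,G^{m+1}$, starting at $0$ and conditionally independent given $Z$. While $Z=u$, each $G^l$ jumps by $v-u$ at rate $c_{uv}/\nu(u)$, for each $v$. These jumps do not move $Z$.

Let $d_1,\dots,d_n$ be the jumps of $Z$ in $[0,t]$, and let $\mathbb E_\varepsilon$ denote the average over independent signs $\varepsilon_i$. Put

$$\Sigma_t=\Big(\mathbb E_\varepsilon\Big\|\sum_i\varepsilon_id_i\Big\|^2\Big)^{1/2},\qquad X_t=\|Z_t-Z_0\|+\sum_l\|G^l_t\|+\Sigma_t.$$

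**Lemma 2.** *$\mathbb E_uX_t^a\le Ct^{a/q}$ for all $u\in F$, $t\in[0,1]$ and $0<a\le q$.*

*Proof.* By Jensen's inequality we may assume $a=q$. The term $Z_t-Z_0=M_t+K_t$ is bounded by (6).

Fix $l$. Sample the processes at the successive times at which $Z$ or $G^l$ jumps, stopped at $t$. Given the past, the waiting time and the jump vector, the next jump belongs to $Z$ or to $G^l$ with equal probability. Hence the sampled martingales $M$ and $G^l-K$ have tangent differences. By M3 and (6), letting the number of sampling times tend to infinity, $\mathbb E_u\|G^l_t\|^q\le Ct$.

Now attach an independent random sign to each jump of $Z$ or $G^l$. The signed jumps are tangent to the differences of the martingale $Z-Z_0-G^l$. By M3, their sum up to time $t$ has $q$-th moment at most $Ct$. Averaging out the signs attached to the jumps of $G^l$, and using Jensen's inequality, we obtain $\mathbb E_u\Sigma_t^q\le Ct$. $\square$

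### 3.2 The doubling argument

The next proof compares a quantity attached to a time interval with the same quantity on its two halves, in the manner of the stochastic sewing lemma [14]. The processes $G^l$, weighted by roots of unity, make this quantity behave like a martingale up to order $m$. They also leave it symmetric under time reversal, and this symmetry lets us treat the second half like the first.

**Proposition 1.** *Let $H$ be a map of class $C^{s-1}$ from $D$ to the bounded bilinear forms on $Y$. Then every network satisfies*

$$\sum_{u,v}c_{uv}\Big(\big|H\big(\tfrac{u+v}2\big)(v-u,v-u)\big|+\|v-u\|^{s+1}\Big)\le C\big(1+\|H\|_{C^{s-1}}\big)\,\mathcal E. \tag{9}$$

*Proof.* By Lemma 2,

$$|\nu|^{-1}\sum_{u,v}c_{uv}\|v-u\|^q=\lim_{t\to0}t^{-1}\mathbb E\|Z_t-Z_0\|^q\le C.$$

Since $q<s+1$ and $\|v-u\|\le2$, the second part of the sum in (9) is at most $C|\nu|$. We show that the first part is at most $C|\nu|$ when $\|H\|_{C^{s-1}}\le1$. The result then follows by homogeneity, letting $\eta\to0$ in Lemma 1.

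For $x\in D$, let $H_x$ be the Taylor polynomial of $H$ of degree $m$ at $x$. We extend it to the complexification of $Y$, where we put $\|y+\mathrm iy'\|=\|y\|+\|y'\|$. For $0\le k\le m$, the $k$-th derivative of $H_{x'}-H_x$ at $x'$ has norm at most $\|x'-x\|^{m+\theta-k}$. So for complex $y$,

$$\|(H_{x'}-H_x)(x'+y)\|\le C\|x'-x\|^\theta\big(\|x'-x\|+\|y\|\big)^m. \tag{10}$$

Choose signs $\sigma_{uv}=\sigma_{vu}\in\{-1,1\}$ such that $\sigma_{uv}H(\frac{u+v}2)(v-u,v-u)\ge0$. For a time interval $I$ and a complex valued bilinear form $\Psi$ on $Y$, define

$$Q_I(\Psi)=\sum_{\text{jumps }u\to v\text{ of }Z\text{ in }I}\sigma_{uv}\Psi(v-u,v-u).$$

Since $\sum_i\sigma_i\Psi(d_i,d_i)=\mathbb E_\varepsilon\Psi\big(\sum_i\varepsilon_i\sigma_id_i,\sum_i\varepsilon_id_i\big)$, we have pathwise

$$|Q_{[0,t]}(\Psi)|\le\|\Psi\|\,\Sigma_t^2. \tag{11}$$

Let $\omega$ be a primitive root of unity of order $m+2$, and put

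$$x_t=\frac{Z_0+Z_t}2\in D,\qquad \xi_t=x_t+\frac12\sum_{l=1}^{m+1}\omega^lG^l_t,\qquad a(t)=\mathbb E\,Q_{[0,t]}\big(H_{x_t}(\xi_t)\big).$$

*Step 1: a martingale.* If $P$ is a complex polynomial of degree at most $m$, then

$$\sum_{l=0}^{m+1}\Big[P\big(\xi+\tfrac12\omega^l(v-u)\big)-P(\xi)\Big]=0,$$

because $\sum_{l=0}^{m+1}\omega^{lk}=0$ for $1\le k\le m$. While $Z=u$, the process $\xi$ makes each of these $m+2$ jumps at the same rate $c_{uv}/\nu(u)$. Hence $P(\xi_t)$ is a martingale. Both $x_t$ and $Q_{[0,t]}$ are known at time $t$, so

$$a(t)=\mathbb E\,Q_{[0,t]}\big(H_{x_t}(\xi_{2t})\big). \tag{12}$$

*Step 2: reflection.* Reverse the path of $Z$ on $[0,2t]$. Reflect also the jump times of the $G^l$, keeping their jump vectors. This preserves the joint law, because $Z$ is reversible and the jump intensities of the $G^l$ depend only on the current state of $Z$. The operation fixes $x_{2t}$ and $\xi_{2t}$, and it exchanges $Q_{[0,t]}$ and $Q_{[t,2t]}$. Therefore

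$$a(2t)=2\,\mathbb E\,Q_{[0,t]}\big(H_{x_{2t}}(\xi_{2t})\big). \tag{13}$$

*Step 3: comparison.* Let $t\le1/2$ and $X=X_t$. Let $X'$ be defined like $X_t$ from the increments on $[t,2t]$. Then $\|x_{2t}-x_t\|\le X'$ and $\|\xi_{2t}-x_{2t}\|\le X+X'$. By (10)–(13),

$$|a(2t)-2a(t)|\le C\,\mathbb E\big[X^2(X')^\theta(X+X')^m\big]\le C\,\mathbb E\big[X^{m+2}(X')^\theta+X^2(X')^{m+\theta}\big].$$

By (4), all four exponents are at most $q$. Apply Lemma 2 to $X'$, conditionally on the past at time $t$, and then to $X$. This gives

$$|a(2t)-2a(t)|\le Ct^{(s+1)/q}. \tag{14}$$

*Step 4: conclusion.* Divide (14) by $2t$ and sum over $t=2^{-1},\dots,2^{-j}$. Since $(s+1)/q>1$, we obtain $2^j|a(2^{-j})|\le|a(1)|+C$ for all $j$. By (11) and Lemma 2,

$$|a(1)|\le C\,\mathbb E\big[(1+X_1)^mX_1^2\big]\le C.$$

As $t\to0$, the paths on which $(Z,G^1,\dots,G^{m+1})$ jumps at least twice contribute $O(t^2)$ to $a(t)$, since the integrand is polynomially bounded in the number of jumps. The paths on which $Z$ does not jump contribute nothing. Thus

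$$\lim_{t\to0}\frac{a(t)}t=\frac1{|\nu|}\sum_{u,v}c_{uv}\big|H\big(\tfrac{u+v}2\big)(v-u,v-u)\big|,$$

and this limit is at most $C$. $\square$

## 4 $R$-hypomonotonicity

We can now prove the main result.

**Theorem 1.** *Let $Y$ be a UMD space with type $\tau\in(1,2]$ and cotype $q_0$, and let $V\subset Y$ be a closed ball centered at $0$. Let $A:V\to Y^*$ be of class $C^s$, with $s>q_0-1$. Then there is a $(\tau-1)$-Hölder continuous $R:V\to Y^*$, with $R(0)=0$, such that (2) holds for all $u,v\in V$.*

*In particular, $A=(A+R)-R$ is the difference of two Hölder continuous monotone operators, which are Lipschitz continuous if $\tau=2$.*

*Proof.* After rescaling, and multiplying $R$ by a constant at the end, we may assume $V=D$. Put $H(u)(h,h')=\langle A'(u)h,h'\rangle$ and

$$w(u,v)=\big|H\big(\tfrac{u+v}2\big)(v-u,v-u)\big|+\|v-u\|^{s+1}.$$

By Proposition 1 there is $C_0$ such that $\sum c_{uv}w(u,v)\le C_0\mathcal E$ for all networks. Let $L=4C_0$. We look for a map $R$ satisfying

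$$R(0)=0,\qquad\|R(v)-R(u)\|\le L\|v-u\|^{\tau-1}, \tag{15}$$

$$\langle R(v)-R(u),v-u\rangle\ge w(u,v). \tag{16}$$

The maps from $D$ to the ball of radius $L$ of $Y^*$ form a compact set for pointwise weak convergence, and each of these constraints is closed. So it suffices to satisfy them on an arbitrary finite set $F\subset D$ containing $0$.

Suppose this is impossible for some $F$. The maps on $F$ satisfying (15) form a weakly compact convex set. By separation in a finite dimensional space, there are numbers $\mu_{uv}=\mu_{vu}\ge0$ such that the functional

$$\ell(R)=\sum_{u,v}\mu_{uv}\langle R(v)-R(u),v-u\rangle$$

satisfies

$$L\|\ell\|<\sum_{u,v}\mu_{uv}w(u,v). \tag{17}$$

Here $\|\ell\|$ is computed with respect to the $(\tau-1)$-Hölder seminorm on $F$. That seminorm is the maximum of the norms of the quotients $(R(v)-R(u))/\|v-u\|^{\tau-1}$. Hence the Hahn–Banach theorem and reflexivity give vectors $\beta_{uv}\in Y$ with

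$$\ell(R)=\sum_{u,v}\langle R(v)-R(u),\beta_{uv}\rangle\ \text{ for all }R:F\to Y^*,\qquad\sum_{u,v}\|\beta_{uv}\|\,\|v-u\|^{\tau-1}\le\|\ell\|.$$

Replacing $\beta_{uv}$ by $(\beta_{uv}-\beta_{vu})/2$, we may assume that $\beta$ is antisymmetric. Testing with maps supported at a single point, we get

$$\sum_v\big(\mu_{uv}(v-u)-\beta_{uv}\big)=0\qquad\text{for all }u\in F. \tag{18}$$

Define

$$\kappa_{uv}=\frac{\|\beta_{uv}\|}{\|v-u\|},\qquad c_{uv}=\mu_{uv}+\kappa_{uv},\qquad h_{uv}=\frac{\kappa_{uv}(v-u)+\beta_{uv}}{c_{uv}},$$

with $h_{uv}=0$ if $c_{uv}=0$. Then (18) is the same as (5). When $c_{uv}>0$ we have $\|h_{uv}\|\le2(\kappa_{uv}/c_{uv})\|v-u\|\le4$. So we have a network. As $\kappa_{uv}\le c_{uv}$, its cost satisfies

$$\mathcal E\le2^\tau\sum_{u,v}\kappa_{uv}\|v-u\|^\tau\le4\|\ell\|.$$

It follows that $\sum\mu_{uv}w(u,v)\le\sum c_{uv}w(u,v)\le L\|\ell\|$, contradicting (17). Thus some $R$ satisfies (15) and (16) on all of $D$.

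Now divide the segment $[u,v]$ into $n$ equal parts and apply (16) to each of them. Add the inequalities, multiply by $n$, and let $n\to\infty$. The result is

$$\langle R(v)-R(u),v-u\rangle\ge\int_0^1\big|H(u+t(v-u))(v-u,v-u)\big|\,dt\ge|\langle A(v)-A(u),v-u\rangle|.$$

Adding this to (16) shows that $2R$ satisfies (2). $\square$

We return to $T:B\to\mathcal P(B^*)$. In what follows $V$ is a closed ball of $B^*$ centered at $0$, of radius $r>0$.

**Definition 2.** *A regularizing operator is a uniformly continuous and strictly monotone map $R:V\to B$ with $R(0)=0$. The operator $T$ is $R$-hypomonotone in $U\times V$ if*

$$\langle x-y,u-v\rangle\ge-\langle R(u)-R(v),u-v\rangle\qquad\text{for all }(x,u),(y,v)\in G(T)\cap(U\times V).$$

For $R=\rho f_*'$ this inequality is (1). The associated Yosida regularization $(T^{-1}+R)^{-1}$ has the same zeroes as $T$.

**Definition 3.** *A zero $\bar x$ of $T$ is of class $C^s$ if there are an open neighborhood $U$ of $\bar x$, a ball $V$, a maximal monotone $S:B^*\to\mathcal P(B)$ and a map $A:V\to B$ of class $C^s$ such that*

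$$T^{-1}(v)\cap U=\big(S(v)+A(v)\big)\cap U\qquad\text{for all }v\in V. \tag{19}$$

This condition does not refer to any regularization. With $A=0$ it covers the zeroes of maximal monotone operators. With $S=0$ it covers the zeroes at which $T$ has a smooth local inverse. In a Hilbert space, the choice $A=-\rho I$ gives local maximal monotonicity of $T^{-1}+\rho I$, as in [10, 18].

**Theorem 2.** *Let $B$ be a UMD space of type $p\in(1,2]$, and let $\bar x$ be a zero of $T$ of class $C^s$, with $s>1/(p-1)$. Then $T$ is $R$-hypomonotone in $U\times V$ for some Hölder continuous regularizing operator $R$. Moreover, $R$ satisfies (2), and*

$$\big\langle z+R(v)-z'-R(v'),\,v-v'\big\rangle\ge\|v-v'\|^{s+1} \tag{20}$$

*whenever $v,v'\in V$, $z\in S(v)+A(v)$ and $z'\in S(v')+A(v')$. If $B^*$ has type 2, then $R$ can be taken Lipschitz continuous.*

*Proof.* The space $Y=B^*$ is UMD and has cotype $q_0=p/(p-1)$, so $s>q_0-1$. Take $R$ from Theorem 1. Then (20) follows from (2) and the monotonicity of $S$. By (19), it implies $R$-hypomonotonicity. $\square$

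For $B=L^p$, $1<p<\infty$, the condition reads $s>\max\{1,1/(p-1)\}$. We also obtain a precise statement of genericity.

**Corollary 1.** *Let $B$ be a separable UMD space and $T:B\to B^*$ a $C^\infty$ Fredholm map of index zero. For all $w$ in a residual subset of $B^*$, and every zero $\bar x$ of $T-w$, the operator $T-w$ is $R$-hypomonotone near $(\bar x,0)$ for some regularizing operator $R$.*

*Proof.* By the Sard–Smale theorem [22], the regular values of $T$ form a residual set. At each preimage of a regular value, $T'$ is invertible. The inverse function theorem then gives (19) for $T-w$, with $S=0$ and any $s$. $\square$

## 5 The proximal-extragradient method

We keep the assumptions and the operator $R$ of Theorem 2. Let $f$ be any function satisfying H1–H4; it need not be related to $R$. The following method is Algorithm 1 of [7], localized to $U\times V$, with $R$ in place of $\rho_kf_*'$. Its relative error criterion goes back to [23]. It uses a constant $\sigma\in[0,1)$ and a sequence $\{\gamma_k\}$ with $\inf_k\gamma_k>0$.

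**Algorithm 1**

1. Given $x^k$, find $(z^k,v^k)\in G(T)\cap(U\times V)$ such that $y^k=z^k+R(v^k)$ satisfies
$$D_f\big(y^k,f_*'(f'(x^k)-\gamma_kv^k)\big)\le\sigma D_f(y^k,x^k). \tag{21}$$

2. Set $x^{k+1}=f_*'(f'(x^k)-\gamma_kv^k)$.

Step 1 asks for a solution, with a small enough error $e\in B$, of the subproblem

$$z+R(v)-f_*'(f'(x)-\gamma v)=e. \tag{22}$$

We first check that this subproblem is well posed.

**Proposition 2.** *Let $\gamma>0$.*

*i) If $\|x+e-\bar x\|<r^s$, then (22) has exactly one solution with $v\in V$ and $z\in S(v)+A(v)$. It depends continuously on $(x,e)$, and $\|v\|^s\le\|x+e-\bar x\|$.*

*ii) For $(x,e)$ close to $(\bar x,0)$, this pair is the unique solution of (22) in $G(T)\cap(U\times V)$.*

*Proof.* The map $\Gamma(v)=A(v)+R(v)-f_*'(f'(x)-\gamma v)$ is continuous on $V$. By (2) and the monotonicity of $f_*'$,

$$\langle\Gamma(v)-\Gamma(v'),v-v'\rangle\ge\|v-v'\|^{s+1}.$$

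Let $N_V$ be the normal cone operator of $V$. Then $\Gamma+N_V$ is maximal monotone. So is $S+\Gamma+N_V$, because $0$ lies in the domain of $S$ and in the interior of $V$; see [20] for both facts. This operator has bounded domain, so it is onto, and it takes the value $e$ at some $v\in V$.

It also takes the value $\bar x-x$ at $0$. Hence $\|v\|^{s+1}\le\langle x+e-\bar x,v\rangle$, which is the stated bound. In particular $\|v\|<r$, so $N_V(v)=\{0\}$ and we have a solution of (22).

If $(z',v')$ is a solution for the data $(x',e')$, then (20) and the monotonicity of $f_*'$ give

$$\|v-v'\|^s\le\|e-e'\|+\big\|f_*'(f'(x)-\gamma v)-f_*'(f'(x')-\gamma v)\big\|.$$

This proves uniqueness and continuity of $v$, and then of $z$ by (22). The solution for $(\bar x,0)$ is $(z,v)=(\bar x,0)$, so (ii) follows from continuity and (19). $\square$

**Theorem 3.** *Let $B$, $\bar x$ and $R$ be as in Theorem 2, and let $f$ satisfy H1–H4. There is $\varepsilon>0$, independent of $\sigma$ and $\{\gamma_k\}$, such that if $D_f(\bar x,x^0)\le\varepsilon$ then:*

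*i) Step 1 of Algorithm 1 can be carried out at every iteration, and has exactly one solution when $\sigma=0$;*

*ii) every generated sequence $\{x^k\}$ is bounded, $x^k-z^k\to0$, and $\sum_k\gamma_k\|v^k\|^{s+1}\le D_f(\bar x,x^0)$;*

*iii) all weak accumulation points of $\{x^k\}$ are zeroes of $T$;*

*iv) if $S=0$ in (19), then $\{x^k\}$ converges strongly to $\bar x$.*

*Proof.* Choose $\delta>0$ such that $U$ contains the closed ball of radius $2\delta$ about $\bar x$. Choose $\delta'\in(0,\delta]$ with $\delta'<r^s$, such that $\|v\|^s\le\delta'$ implies $\|R(v)\|\le\delta$. Finally choose $\varepsilon$ such that $D_f(\bar x,x)\le\varepsilon$ implies $\|x-\bar x\|\le\delta'$.

Suppose that $v^k\in V$ and $z^k\in S(v^k)+A(v^k)$ satisfy (21). The definitions of $D_f$ and $x^{k+1}$ give

$$D_f(\bar x,x^{k+1})-D_f(\bar x,x^k)=D_f(y^k,x^{k+1})-D_f(y^k,x^k)-\gamma_k\langle y^k-\bar x,v^k\rangle.$$

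Using (21), and (20) with $(z',v')=(\bar x,0)$, we get

$$D_f(\bar x,x^{k+1})+(1-\sigma)D_f(y^k,x^k)+\gamma_k\|v^k\|^{s+1}\le D_f(\bar x,x^k). \tag{23}$$

Assume inductively that $D_f(\bar x,x^k)\le\varepsilon$. Proposition 2(i), with $e=0$, gives a pair for which $y^k=x^{k+1}$ and $\|v^k\|^s\le\delta'$. This pair satisfies (21), so $\|x^{k+1}-\bar x\|\le\delta$ by (23). Hence $z^k=x^{k+1}-R(v^k)$ lies in $U$, and the pair is admissible in Step 1. By (23), every admissible pair preserves the induction hypothesis. When $\sigma=0$, (21) means $e=0$, and uniqueness follows from Proposition 2(i). This proves (i).

Summing (23) gives the series bound and $D_f(y^k,x^k)\to0$. Thus $v^k\to0$ and $R(v^k)\to0$. Also $\|x^k-\bar x\|\le\delta$, so (3) gives $y^k-x^k\to0$. This proves (ii).

Let $x^\infty$ be a weak accumulation point of $\{x^k\}$, and hence of $\{z^k\}$. We have $z^k-A(v^k)\in S(v^k)$ and $v^k\to0$ strongly. Since $S$ is maximal monotone, $x^\infty-A(0)\in S(0)$. As $\|x^\infty-\bar x\|\le\delta$, (19) gives $0\in T(x^\infty)$, proving (iii).

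If $S=0$, then $z^k=A(v^k)\to A(0)=\bar x$, and (iv) follows from (ii). $\square$

## 6 On the hypotheses

In this section $1<p<2$ and $q=p/(p-1)$. We work with $B=\ell_p$ and $B^*=\ell_q$, and denote the unit vectors by $\mathbf e_i$. The examples transfer to every infinite dimensional $L^p$, because $L^q$ contains a complemented copy of $\ell_q$.

We begin with the smoothness threshold and the dependence of $R$ on $A$.

**Proposition 3.**

*i) For $1\le s<q-1$ there is a map $A:\ell_q\to\ell_p$ of class $C^s$ with the following property: on no neighborhood of $0$ is there a bounded monotone $R$ such that $A+R$ is monotone.*

*ii) There is no bounded monotone $R$, defined near $0$, such that for every bounded linear $A:\ell_q\to\ell_p$ some operator $A+\rho R$, $\rho>0$, is monotone near $0$.*

*Proof.* Let $u$ be uniformly distributed on a cube $\{-t,t\}^I$, where $I$ is a finite set of coordinates. Let $u^{i,\pm}$ be $u$ with its $i$-th coordinate set to $\pm t$. For every map $R$ defined on the cube,

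$$\mathbb E\langle R(u),u\rangle=\frac t2\sum_{i\in I}\mathbb E\langle R(u^{i,+})-R(u^{i,-}),\mathbf e_i\rangle. \tag{24}$$

i) Take disjoint sets $I_k$ with $n_k\ge2$ elements, and put $t_k=k^{-1}n_k^{-1/q}$. Since $s+1<q$, we can choose $n_k$ so that $n_kt_k^{s+1}\to\infty$. The cube $\{-t_k,t_k\}^{I_k}$ lies on the sphere of radius $1/k$.

By [3], there is a real function $\chi$ of class $C^s$ on $\ell_q$ with $\chi(0)=1$ and $\chi(u)=0$ for $\|u\|\ge1/3$. Define

$$A(u)=\sum_k\sum_a t_k^s\,\chi\Big(\frac{u-a}{t_k}\Big)\mathbf e_{i(a)}.$$

Here $a$ runs over the midpoints of the edges of the $k$-th cube, and $i(a)$ is the direction of the edge. The terms have disjoint supports and uniformly bounded $C^s$ norms. Their derivatives of order less than $s$ tend uniformly to zero with $k$. So $A$ is of class $C^s$, and it vanishes at all vertices.

Suppose that $R$ and $A+R$ are monotone near $0$, and let $k$ be large. Along an edge with midpoint $a$ and direction $i$,

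$$\langle R(a+t_k\mathbf e_i)-R(a),\mathbf e_i\rangle\ge t_k^s,\qquad\langle R(a)-R(a-t_k\mathbf e_i),\mathbf e_i\rangle\ge0.$$

By (24), $\mathbb E\langle R(u),u\rangle\ge n_kt_k^{s+1}/2$. Hence $R$ is unbounded near $0$.

ii) Suppose that such an $R$ exists. Using the maps $A(u)=-\langle x,u\rangle x$, we see that $\ell_p$ is the union of the closed, convex, symmetric sets

$$\big\{x:\ \langle x,u-v\rangle^2\le n\langle R(u)-R(v),u-v\rangle\ \text{ whenever }\|u\|,\|v\|\le1/n\big\}.$$

By Baire's theorem, one of them is a neighborhood of $0$. So $R$ is strongly monotone on some ball of radius $r$ about $0$, say with constant $c>0$. Apply (24) with $\#I=n$ and $t=rn^{-1/q}$. This gives $r\sup\|R\|\ge cr^2n^{1-2/q}$ for all $n$, which is impossible since $q>2$. $\square$

Finally we give an example explaining why we left the class of regularizing functions. It applies the martingale test of [11] to the Hilbert matrix, whose triangular part is unbounded (cf. [12]). As in [7], we consider strictly convex, Gâteaux differentiable functions $f$ satisfying H4. For these, $f_*$ is finite and continuous.

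**Example 1.** Let $p\le4/3$, so that $q\ge4$. On a block of $2n$ coordinates $(a_1,b_1,\dots,a_n,b_n)$, put

$$P_n=(2n)^{4/q-1}\sum_{i\ne j}\frac{a_i^2b_j^2}{i-j}.$$

The inequalities of Hilbert and Hölder give $|P_n|\le\pi\|\cdot\|_q^4$. Let $P=\sum_k2^{-k}P_{n_k}$, where the blocks are disjoint and $\log n_k\ge4^k$. This is a continuous quartic form on $\ell_q$.

We claim that there is no continuous convex $g$ such that $P+g$ is convex on some ball. Because of the identity

$$24P(h)=\sum_{l=0}^4(-1)^l\binom4lP(u+lh),$$

a representation of $P$ as a difference of continuous convex functions near $u$ gives one near $0$. So suppose that $g$ and $P+g$ are convex, with $|g|\le C_1$, on the closed ball of radius $r$ about $0$.

Starting from $0$, fill the coordinates of the $k$-th block in the displayed order with independent symmetric values $\pm r(2n_k)^{-1/q}$. By convexity, the mean value of $g$ does not decrease at any step. When $b_j$ is filled, $P$ decreases by

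$$\frac{2^{-k}r^4}{2n_k}\sum_{i<j}\frac1{j-i}\ \ge\ \frac{2^{-k}r^4}{2n_k}\log j.$$

Since $P+g$ is convex, the mean value of $g$ increases by at least this amount. Summing over $j$ gives $2C_1\ge2^{-k-1}r^4(\log n_k-1)$. This is false for large $k$, which proves the claim.

Consequently the operator $T=(P')^{-1}$ in $\ell_p$ satisfies (1) on no neighborhood of $(0,0)$, for any $f$ and $\rho$. Indeed, (1) would make $P+\rho f_*$ convex near $0$.

For a single-valued example, take $B=\ell_p\times\ell_q$ and

$$T(x,y)=\big(y,\ x-P'(y)\big),\qquad T^{-1}(u,w)=\big(w+P'(u),\ u\big).$$

This $T$ is a polynomial diffeomorphism of $B$ onto $B^*$. Varying $u$ with $w$ fixed, the claim shows that (1) fails near every point of its graph. The same holds for $T$ minus any constant. Theorems 2 and 3 apply to all these operators, and Algorithm 1 converges locally and strongly for them.

Two questions remain open. We do not know whether Theorem 1 holds at the endpoint $s=q_0-1$ when $q_0>2$, nor whether, for $C^\infty$ maps, it holds locally in every superreflexive space.
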